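# Counting the Edges That Cannot Be Found: The Scaling Law for Order Estimation in Markov Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how many samples are needed to estimate the number of edges of a discrete Markov forest. Suppose that the forest has $d$ nodes and maximum degree at most $\Delta$, and that every edge carries mutual information at least $\iota$. The sample complexity of estimating the number of edges to within $\varepsilon d$ is of order
$$\frac{\log d}{\sqrt\iota}+\frac1\iota\left(\log\frac1\varepsilon+\min\Big\{\log\Delta,\ \frac{\log d}{\log(1/\iota)}\Big\}\right).$$
Naming even one edge can require order $(\log d)/\iota$ samples. For large $d$, counting is therefore cheaper than finding by a factor $\iota^{-1/2}$ when degrees are bounded, and by a factor $\log(1/\iota)$ in general. The upper bound is attained by an algorithm with the running time of Chow-Liu that does not need to know the weakest edge. The same method gives the sample complexity of estimating the entropy per node to within $\varepsilon$ in high dimensions. It is of order $(\log d)/\sqrt\varepsilon$ for bounded degrees and $(\log d)/(\varepsilon\log(1/\varepsilon))$ in general.

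**Keywords:** Graphical models, Forest distributions, Order estimation, Entropy estimation, Minimax sample complexity.

## 1. Introduction

Forests are used in place of trees when there are too few samples to support all $d-1$ edges. The number of edges $k$ is then the order of the model, and it has to be estimated. Tan, Anandkumar and Willsky (2010, 2011) identified this as the main difficulty in learning a forest. Their algorithm CLThres thresholds the tree of Chow and Liu (1968) and counts the surviving edges. They proved that it is consistent in high dimensions, and left open how overestimation and underestimation should be balanced at a finite sample size.

For a procedure that lists edges, the conflict between these errors cannot be removed. With $n$ samples, an edge whose mutual information is well below $(\log d)/n$ is lost among the $\binom d2$ candidate pairs. However, estimating $k$ does not require a list. We show that edges far below this level can still be counted, and we determine how far below.

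### 1.1 Main Contributions

First, we give an algorithm, CLCount, that estimates sums over the edges of an unknown forest. Its output is close to the plug-in estimate of an oracle that knows the forest (Theorem 2). In particular, it controls both the overestimation and the underestimation of $k$ at sample sizes where no edge can be identified (Corollary 3 and Proposition 5).

Second, we prove matching lower bounds. The resulting scaling law (Theorem 4) is nonasymptotic, and it is tight in the dimension, the degree, the edge strength and the precision simultaneously.

Third, we obtain the scaling law for estimating the entropy of a high-dimensional forest (Theorem 6).

### 1.2 Related Work

Work since Tan et al. has concentrated on recovering the graph or the distribution. Structure recovery takes order $(\log d)/\iota$ samples; see Bresler and Karzand (2020) for Ising trees and Gao, Wang and Aragam (2025) for binary polyforests. Bhattacharyya et al. (2021) analyze learning in KL divergence. Neykov and Liu (2019) study tests of exact graph properties, such as connectivity. Step 1 of our algorithm is a version of CLThres, and its analysis follows the forest approximation of Bresler and Karzand. We know of no earlier estimator of $k$ that improves on the order $(\log d)/\iota$.

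Detecting dependence is known to be easier than locating it. Examples are independence testing in Ising models (Daskalakis, Dikkala and Kamath, 2019), correlated databases (Elimelech and Huleihel, 2023), and planted matchings and trees (Addario-Berry et al., 2026). Carpentier and Verzelen (2019) estimate the sparsity of a Gaussian vector, and Kong and Valiant (2017) estimate the spectrum of a covariance matrix that cannot itself be learned. Counting edges has a further obstacle: dependent pairs need not be edges, and they can greatly outnumber the edges. This obstacle produces two of the three terms in our law.

The logarithmic saving for unrestricted degrees resembles the one for large alphabets (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). From that literature and from Lepski, Nemirovski and Spokoiny (1999) we borrow polynomial estimators and moment matching. We also use the standard majority amplification polynomial (see Buhrman et al., 2007) and Lindeberg's replacement argument.

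### 1.3 Organization of Paper

Section 2 states the problem, and Section 3 describes the algorithm. Section 4 gives its guarantee. Sections 5 and 6 contain the scaling laws for the order and the entropy, and Section 7 concludes. Proofs are in the appendices.

## 2. Preliminaries and Problem Formulation

Let $\mathcal X=\{1,\dots,r\}$ and $d\ge2$. A distribution $P$ on $\mathcal X^d$ is forest-structured if
$$P(\mathbf x)=\prod_{i}P_i(x_i)\prod_{\{i,j\}\in E_P}\frac{P_{ij}(x_i,x_j)}{P_i(x_i)P_j(x_j)}$$
for an acyclic edge set $E_P$. We take every edge $e$ to have positive mutual information $I(P_e)$, and write $k=|E_P|$. We use the two assumptions of Tan et al.:

* **(A1)** $I(P_e)\ge\iota$ for all $e\in E_P$.
* **(A2)** $P_{ij}(a,b)\ge\kappa$ for all $i\ne j$ and $a,b\in\mathcal X$.

For $2\le\Delta\le d$, let $\mathcal D(d,\Delta)$ be the set of forest distributions that have maximum degree at most $\Delta$ and satisfy (A2). Let $\mathcal D(d,\Delta,\iota)$ be the subset that also satisfies (A1). The choice $\Delta=d$ leaves degrees unrestricted.

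Logarithms are natural. The letters $c,C$ denote positive constants that depend only on $r$ and $\kappa$ and may change from line to line.

For a distribution $Q$ on $\mathcal X^2$ with marginals $Q_1,Q_2$, put $\delta(Q)=\|Q-Q_1\times Q_2\|_1$, and write $\delta_{ij}=\delta(P_{ij})$. Pinsker's inequality and the $\chi^2$ bound give
$$\delta_{ij}^2/2\le I(P_{ij})\le\delta_{ij}^2/\kappa^2.\tag{1}$$

### 2.1 Problem Statement

We observe $n$ i.i.d. samples from $P$. Let $n^*(d,\Delta,\iota,\varepsilon)$ be the least $n$ for which some estimator $\hat k$, possibly randomized, satisfies
$$\Pr\big(|\hat k-k|>\varepsilon d\big)\le 1/3\qquad\text{for all }P\in\mathcal D(d,\Delta,\iota).$$
Our aim is to determine $n^*$. Taking $\varepsilon=1/(4d)$ asks for $k$ exactly.

## 3. The Counting Algorithm: CLCount

The inputs are the samples, a level $\tau\in(0,1/2]$, and a function $\varphi$ from distributions on $\mathcal X^2$ to $[-1,1]$. We require that $\varphi$ is unchanged when the two variables are exchanged, and that $\varphi(Q)=0$ whenever $\delta(Q)\le\tau$. To count edges, take $\varphi=\mathbf 1\{\delta>\tau\}$.

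Split the samples into three parts of size $n_0=\lfloor n/3\rfloor$. Set
$$s=\sqrt{\frac{18(r^2+3)\log d}{n_0}},\quad \eta=10^{-8},\quad \gamma=\frac{\kappa^4}{2r^2},\quad B=\Big\lceil\frac{r^2}{\eta\gamma^2\tau^2}\Big\rceil,\quad M=2\Big\lfloor\frac{n_0}{4r^2B}\Big\rfloor .$$
These constants have not been optimized.

1. **Find the strong edges.** Compute the pairwise types $\widehat P_{ij}$ of the first part. Keep the pairs whose weight $\delta(\widehat P_{ij})$ is at least $4s/\kappa$, and let $\widehat E$ be a maximum-weight spanning forest of the resulting graph. Call its components *clusters*, and root each of them. Write $\bar\imath$ for the parent of $i$. The parent of a root is a dummy node that carries a constant variable. A *cross pair* is a pair of nodes in different clusters.

2. **Form residuals.** Divide the second part into $M$ blocks. A block contains $B$ trials for each label $(a,b)\in\mathcal X^2$, and each trial uses two fresh samples $X,X'$. In a trial, put
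$$\xi_i(a)=\big(\mathbf 1\{X_i=a\}-\mathbf 1\{X_i'=a\}\big)\,\mathbf 1\{X_{\bar\imath}=X'_{\bar\imath}\}.$$
For each cross pair $i<j$, let $Y_{ij}=\xi_i(a)\xi_j(b)$ if this product is nonzero. Otherwise let $Y_{ij}$ be a fresh fair sign.

3. **Test each block.** Let $T_{ij}=1$ if, for some label, the average of $Y_{ij}$ over its $B$ trials exceeds $\gamma\tau$ in absolute value. Otherwise let $T_{ij}=0$. Let $p_0$ be the probability that $T_{ij}=1$ when all the signs are independent and fair. Put $g_{ij}=(T_{ij}-p_0)/(1-p_0)$.

4. **Amplify.** With $g_{ij}^{(m)}$ the value in block $m$, put
$$A_{ij}=\sum_{S\subseteq[M],\ |S|\ge M/2}\ \prod_{m\in S}g_{ij}^{(m)}\prod_{m\notin S}\big(1-g_{ij}^{(m)}\big).$$

5. **Take differences.** Compute the pairwise types $\widetilde P_{ij}$ of the third part. Write $\varphi_{ij}=\varphi(\widetilde P_{ij})$, with $\varphi_{ij}=0$ if either index is a dummy. Put
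$$F_{ij}=\varphi_{ij}-\varphi_{\bar\imath j}-\varphi_{i\bar\jmath}+\varphi_{\bar\imath\bar\jmath}.$$

6. **Output**
$$\widehat\Phi=\sum_{e\in\widehat E}\varphi_e+\sum_{\text{cross pairs }e}A_eF_e .$$

**Proposition 1 (Complexity of CLCount).** *Apart from a table that does not depend on the data, CLCount uses $O((n+\log d)d^2)$ arithmetic operations.*

*Proof.* Step 1 costs the same as Chow-Liu. The other steps take $O(n)$ operations per pair, because $A_{ij}$ depends only on the number of blocks with $T_{ij}=1$ and can be tabulated. ∎

## 4. Finite-Sample Guarantee

### 4.1 Comparison with an Oracle

An oracle that knows the forest would compute $\Phi^\circ=\sum_{e\in E_P}\varphi(\widetilde P_e)$. The next theorem does not assume (A1).

**Theorem 2 (Oracle Approximation).** *There is $C_0=C_0(r,\kappa)$ with the following property. Suppose that $P\in\mathcal D(d,\Delta)$ and*
$$n\ge C_0\left[\frac{\log d}{\tau}+\frac1{\tau^2}\Big(1+\min\Big\{\log\Delta,\frac{\log d}{\log(1/\tau)}\Big\}\Big)\right].\tag{2}$$
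*Then there is an event $\mathcal G$, of probability at least $1-1/d$, on which $\widehat E\subseteq E_P$ and for which*
$$\mathbb E\big[|\widehat\Phi-\Phi^\circ|\,\mathbf 1_{\mathcal G}\big]\le Cd\,e^{-cn\tau^2}.$$

Define
$$\Xi(\iota)=\min\Big\{\log\Delta,\frac{\log d}{\log(1/\iota)}\Big\},\qquad \Psi=\frac{\log d}{\sqrt\iota}+\frac{\log(1/\varepsilon)+\Xi(\iota)}{\iota}.$$

**Corollary 3 (Over- and Underestimation).** *Let $\iota,\varepsilon\in(0,1/2]$ and $n\ge C\Psi$. Let $\hat k$ be the output of CLCount with $\tau=\kappa\sqrt\iota/2$ and $\varphi=\mathbf 1\{\delta>\tau\}$. For every $P\in\mathcal D(d,\Delta)$, with probability at least $1-1/d-\varepsilon$,*
$$\big|\{e\in E_P: I(P_e)\ge\iota\}\big|-\varepsilon d\ \le\ \hat k\ \le\ k+\varepsilon d .$$

### 4.2 Interpretation of Result

The minimum mutual information of $P$ need not be known. One takes $\iota$ as small as the sample size permits, with $\Delta=d$ if no degree bound is available. The bound on overestimation holds for every model, and the count is accurate whenever all edges lie above this level.

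Since $\widehat E\subseteq E_P$, the difference $\hat k-|\widehat E|$ estimates how many edges thresholding has discarded. Other choices of $\varphi$ describe how their strengths are distributed.

### 4.3 Proof Idea

Step 1 misses only edges with $\delta_e=O(\sqrt{(\log d)/n})$. Dependence contracts multiplicatively along paths, so a pair separated by two missed edges has $\delta=O((\log d)/n)$. This falls below $\tau$ once $n$ is a large multiple of $(\log d)/\tau$, which explains the square root in the scaling law.

The weight $A_{ij}$ is close to one when the residuals of $i$ and $j$ are dependent at level $\tau$. Its mean vanishes to order $M/2$ at independence. Weakly dependent pairs therefore contribute little, even if there are nearly $d^2$ of them.

A single missed edge can also make many pairs dependent, through the strong edges at its ends. The residuals cancel all such pairs except those formed by ancestors of its two endpoints. Over these, the differences $F_{ij}$ telescope, and the edge is counted once.

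## 5. High-Dimensional Scaling Law

### 5.1 Order Scaling Law

**Theorem 4 (Order Scaling Law).** *Fix $r\ge2$ and $0<\kappa\le1/(8r^2)$. There is an absolute constant $d_0$ such that*
$$c\,\Psi\ \le\ n^*(d,\Delta,\iota,\varepsilon)\ \le\ C\,\Psi$$
*whenever $d\ge d_0$, $\ 2\le\Delta\le d$, $\ 0<\iota\le1/32$ and $\ 1/(4d)\le\varepsilon\le10^{-4}$.*

Three cases are worth recording.

| Task | Order of the sample complexity |
|---|---|
| Find $k$ exactly | $\dfrac{\log d}{\iota}$ |
| Fixed $\varepsilon$, unrestricted degrees | $\dfrac{\log d}{\iota\log(1/\iota)}+\dfrac1\iota$ |
| Fixed $\varepsilon$, bounded degrees | $\dfrac{\log d}{\sqrt\iota}+\dfrac1\iota$ |

Each term of $\Psi$ has its own lower bound. A small number of weak edges can be mistaken for none. A weak edge can be imitated by a path of two stronger edges. Finally, it can be imitated by many much weaker dependences, routed through a tree of high degree.

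### 5.2 Lower Bounds for Finer Structure

The saving does not extend to finding an edge, or even to counting the nodes that have one.

**Proposition 5 (Finer Structure).** *Let $r,\kappa,d,\iota$ be as in Theorem 4, and let $n\le c(\log d)/\iota$.*

*(a) If $d$ is even, there is a prior on $\mathcal D(d,2,\iota)$, supported on perfect matchings, under which any rule that names a pair names an edge with probability at most $d^{-1/2}$.*

*(b) No estimator gives the number of isolated nodes to within $d/50$, with probability $2/3$, for all $P\in\mathcal D(d,3,\iota)$.*

A forest has $d-k$ components. Thus it is much easier to count all its components than to count those of size one.

## 6. Entropy Estimation

The entropy $H(P)=\sum_iH(P_i)-\sum_{e\in E_P}I(P_e)$ is the smallest log-loss risk that any model can attain. Let $n_H^*(d,\Delta,\varepsilon)$ be the least $n$ for which it can be estimated to within $\varepsilon d$, with probability $2/3$, for all $P\in\mathcal D(d,\Delta)$. No lower bound on edge strengths is assumed.

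**Theorem 6 (Entropy Scaling Law).** *Let $r,\kappa$ be as in Theorem 4. If $\varepsilon\le10^{-4}$, $d\ge d_0$ and $\log d\ge\varepsilon^{-3/2}$, then, up to factors depending only on $r$ and $\kappa$,*
$$n_H^*(d,\Delta,\varepsilon)\asymp\frac{\log d}{\sqrt\varepsilon}+\frac1\varepsilon\min\Big\{\log\Delta,\frac{\log d}{\log(1/\varepsilon)}\Big\}.$$

## 7. Conclusion

Order estimation and structure learning obey different scaling laws in Markov forests. Thresholding cannot avoid discarding weak edges, but over a wide range of strengths their number and their total information can still be measured. We have not determined the leading constants, or the optimal dependence on $r$ and $\kappa$. It is also open whether similar laws hold for graphs with cycles.

## Appendix A. Preliminary Lemmas

The map $\delta$ is 3-Lipschitz in $\ell_1$. Hoeffding's inequality and a union bound over subsets of $\mathcal X^2$ show that the type $\widehat Q$ of $n_0$ samples from $Q$ satisfies
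$$\Pr\big(|\delta(\widehat Q)-\delta(Q)|\ge x\big)\le2^{r^2}e^{-n_0x^2/18}.\tag{3}$$

Suppose that the path from $i$ to $l$ ends with the edge $\{j,l\}$, where $j\neq i$. Then
$$\delta_{il}\le\min\{1-\kappa,\ \delta_{jl}/\kappa\}\,\delta_{ij}.\tag{4}$$
Indeed, by (A2) the minimum bounds the total variation distance between any two rows of the kernel $P_{l|j}$. The kernel therefore contracts zero-sum vectors in $\ell_1$ by this factor. Apply it to $P_{ij}(a,\cdot)-P_i(a)P_j$ and sum over $a$.

**Lemma 7.** *With probability at least $1-1/d$, we have $\widehat E\subseteq E_P$, and every edge of $E_P\setminus\widehat E$ has $\delta_e\le w:=5s/\kappa$.*

*Proof.* By (3), with this probability all the weights in Step 1 are within $s$ of their true values. A non-edge $\{i,j\}$ that passes the threshold then has $\delta_{ij}\ge3s/\kappa$, so $i$ and $j$ are joined by a path. By (4), each edge $e$ of this path has $\delta_e\ge\delta_{ij}/(1-\kappa)\ge\delta_{ij}+3s$. Hence $\{i,j\}$ is the strictly lightest pair on a cycle, and it is not selected.

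An edge with $\delta_e>w$ passes the threshold, so its endpoints are connected in $\widehat E$. As $\widehat E$ is contained in the forest $E_P$, that edge belongs to $\widehat E$. ∎

Let $\mathcal G$ be the event in Lemma 7. Until the proof of Theorem 2 is complete, we condition on a first part of the sample for which $\mathcal G$ holds, and we assume (2). Edges of $E_P\setminus\widehat E$ are called *missed*. Paths and distances refer to $E_P$. Ancestors refer to the rooted clusters, and a node counts as its own ancestor. The constants $c,C$ do not depend on $C_0$, which we take large enough. In particular, $w\le1/4$ and $M\ge\max\{2,cn\tau^2\}$.

Let $U_i$ be the component of $i$ in $E_P$ after the edge $\{i,\bar\imath\}$ is deleted. Nothing is deleted if $i$ is a root. Distinct nodes $i,j$ *face* each other if $j\in U_i$ and $i\in U_j$. Two nodes of one cluster never do, since each would be an ancestor of the other. Put
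$$\rho_{ij}=\max_{a,b}|\mathbb E\,\xi_i(a)\xi_j(b)|.$$

**Lemma 8.** *Each $\xi_i(a)$ has mean zero. If distinct nodes $i,j$ do not face each other, then $\rho_{ij}=0$. If they do, then $4\gamma\delta_{ij}\le\rho_{ij}\le2\delta_{ij}$.*

*Proof.* Condition on both samples outside $U_i$. If $X_{\bar\imath}=X'_{\bar\imath}$, then $X_i$ and $X_i'$ have the same conditional law. So $\xi_i(a)$ has conditional mean zero. If $j\notin U_i$, then also $\bar\jmath\notin U_i$, and $\xi_j(b)$ is determined by the conditioning. This proves the first two claims.

For a facing pair, $X_{\bar\imath}-X_i-X_j-X_{\bar\jmath}$ is a Markov chain. Its law is at $\ell_1$ distance $\delta_{ij}$ from the product of its two halves. A trial has two samples, so $\rho_{ij}\le2\delta_{ij}$.

For the lower bound, let $\ell(a,b)=\log\frac{P_{ij}(a,b)}{P_i(a)P_j(b)}$, so that $|\ell|\le\delta_{ij}/\kappa^2$. Given $(X_i,X_i',X_j,X_j')=(x,x',y,y')$, the probability that both parent indicators equal one is a number $\psi\ge\kappa^2$ that is symmetric in $y,y'$. Put $p=P_{ij}(x,y)P_{ij}(x',y')$ and $p'=P_{ij}(x,y')P_{ij}(x',y)$. Exchanging $y$ and $y'$ shows that
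$$\sum_{a,b}\ell(a,b)\,\mathbb E\,\xi_i(a)\xi_j(b)=\sum_{x,x',y,y'}\psi\,p\log\frac p{p'}=\frac12\sum_{x,x',y,y'}\psi\,(p-p')\log\frac p{p'}.$$
Every term of the last sum is nonnegative. Replacing $\psi$ by $\kappa^2$ gives the lower bound
$$2\kappa^2\big[D(P_{ij}\|P_i\times P_j)+D(P_i\times P_j\|P_{ij})\big]\ge2\kappa^2\delta_{ij}^2 .$$
The sum over $a,b$ is at most $r^2\rho_{ij}\delta_{ij}/\kappa^2$. Hence $\rho_{ij}\ge4\gamma\delta_{ij}$. ∎

Chebyshev's inequality gives $p_0\le\eta$. Thus $|g_e|\le1$ and $|1-g_e|\le2(1-T_e)$. Write $\mu_e=|\mathbb Eg_e|$.

For distinct cross pairs $e=\{i_1,i_2\}$ and $f=\{i_3,i_4\}$, define
$$t(e,f)=\max_{p}\ \min_{q\ne p}\ \operatorname{dist}(i_p,i_q)\in\{1,2,\dots,\infty\}.$$

**Lemma 9.** *Let $e\ne f$ be cross pairs.*

*(a) If $e$ is facing and $\delta_e\ge\tau/2$, then $\mathbb E|1-A_e|\le e^{-M}\tau/(2\delta_e)$. In all cases $|1-A_e|\le3^M$.*

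*(b) If $e$ is not facing, then $\mu_e=0$. If it is, then $\mu_e\le C_1\delta_e/\tau$, where $C_1=C_1(r,\kappa)\ge1$.*

*(c) $|\operatorname{Cov}(g_e,g_f)|\le C\min\{w,(1-\kappa)^{t(e,f)}\}$.*

*Proof.* (a) By Lemma 8, for some label $|\mathbb EY_e|\ge4\gamma\delta_e\ge\gamma\tau+2\gamma\delta_e$. Chebyshev's inequality gives $\Pr(T_e=0)\le\eta(\tau/2\delta_e)^2$. Now $1-A_e$ is the sum in Step 4 taken over $|S|<M/2$. The blocks are independent, so
$$\mathbb E|1-A_e|\le2^M\big(2\eta(\tau/2\delta_e)^2\big)^{M/2}\le e^{-M}\tau/(2\delta_e).$$
The same sum is always at most $(1+2)^M$ in absolute value.

(b) A sign with mean $x$ has KL divergence at most $x^2$ from a fair sign. By Pinsker's inequality, $|\mathbb ET_e-p_0|\le r\sqrt B\,\rho_e$. Apply Lemma 8 and the bound $B\le C/\tau^2$.

(c) In one trial, with labels suppressed,
$$\operatorname{Cov}(Y_e,Y_f)=\mathbb E[\xi_{i_1}\xi_{i_2}\xi_{i_3}\xi_{i_4}]-\mathbb E[\xi_{i_1}\xi_{i_2}]\,\mathbb E[\xi_{i_3}\xi_{i_4}].\tag{5}$$
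A cross pair has $\delta\le w$ by (4), so each second moment is at most $2w$ in absolute value.

The four nodes and their parents meet at most four clusters. These clusters can be separated by cutting at most three missed edges. By the Markov property, making the two sides of such an edge independent changes the law by at most $w$ in $\ell_1$. The fourth moment is therefore within $6w$ of its value when the clusters are independent and keep their marginals.

That value is zero. Each cluster holds at most two of the four indices. Since $e\ne f$, some cluster holds either one index or two distinct nodes, and its factor vanishes by Lemma 8. So (5) is at most $Cw$ in absolute value.

Next suppose that $i=i_p$ is at distance at least $t\ge3$ from the other three nodes. Generate the model outward from two different values of $(X_i,X_{\bar\imath})$. Couple the two copies so that at each edge they merge with probability at least $\kappa$, and agree from then on. They differ on the other three nodes and their parents with probability at most $6(1-\kappa)^{t-2}$. As $\mathbb E\xi_i=0$, both terms of (5) are at most $C(1-\kappa)^t$ in absolute value. For $t\le2$ this bound is trivial.

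Since $\operatorname{Var}Y_e,\operatorname{Var}Y_f\ge1-4w^2\geq 3/4$, the same bounds hold for the correlation of $Y_e$ and $Y_f$. For binary variables, its absolute value is their maximal correlation. By Witsenhausen (1975), if pairs $(V_m,W_m)$ are independent, the maximal correlation between the vectors $(V_m)$ and $(W_m)$ is the largest of the individual maximal correlations. Apply this to the trials in a block. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 3

Put $\beta=\eta/C_1$. Call a cross pair *near* if it is facing and has $\delta>\beta\tau$. Call all other cross pairs *far*. By Lemma 9(b), far pairs have $\mu_e\le\eta$.

If the path joining a pair has length $t$ and contains at least two missed edges, then (4) gives
$$\delta\le(w^2/\kappa)(1-\kappa)^{t-2}.\tag{6}$$
Since $w^2\le C\tau/C_0$, such a pair is far. The path of a near pair thus contains exactly one missed edge.

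### B.1 Chains

Contract each cluster to a point and root the resulting forest. Write each missed edge as $(u,v)$, with $v$ in the child cluster. The facing pairs whose only missed edge is $(u,v)$ are exactly the pairs $(i,j)$ in which $i$ is an ancestor of $u$ and $j$ is an ancestor of $v$.

For fixed $j$, these pairs form a *chain* $(u,j),(\bar u,j),\dots$, which ends at the root of the cluster of $u$. Each cluster is the child cluster of at most one missed edge, so there are at most $d$ chains. By (4), each step along a chain multiplies $\delta$ by at most $1-\kappa$.

### B.2 Near Pairs

We have $n_0\ge2r^2BM$, and so $n_0\tau^2/72\ge r^2+3M$. By (3),
$$\delta_{ij}\le\tau/2\quad\Longrightarrow\quad\mathbb E|\varphi_{ij}|\le e^{-3M}.\tag{7}$$

Consider the near members of one chain. For those with $\delta>\tau/2$, Lemma 9(a) and a geometric series bound the total of $\mathbb E|(A-1)F|$ by $4e^{-M}/\kappa$. At most $C$ members have $\beta\tau<\delta\le\tau/2$. For each of these, (7) applies to all four terms of $F$, and so $\mathbb E|(A-1)F|\le4\cdot3^Me^{-3M}$. Summing over chains,
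$$\mathbb E\Big|\sum_{e\text{ near}}(A_e-1)F_e\Big|\le Cde^{-M}.\tag{8}$$

The near members of a chain form an initial segment, possibly empty. Let $i^*$ be the first node after this segment in the sequence $u,\bar u,\dots$; it may be a dummy. The sum of $F$ over the segment is
$$(\varphi_{uj}-\varphi_{u\bar\jmath})-(\varphi_{i^*j}-\varphi_{i^*\bar\jmath}).$$
The second bracket has expected absolute value at most $2e^{-3M}$, by (7). Summed over the ancestors $j$ of $v$, the first bracket equals $\varphi_{uv}$. Together with (8), this gives
$$\mathbb E\Big|\sum_{e\text{ near}}A_eF_e-\sum_{e\text{ missed}}\varphi_e\Big|\le Cde^{-M}.\tag{9}$$

### B.3 Far Pairs

The family $(F_e)$ is independent of $(A_e)$, and $|F_e|\le4$. Hence
$$\mathbb E\Big(\sum_{e\text{ far}}A_eF_e\Big)^2\le16\sum_{e,f\text{ far}}|\mathbb EA_eA_f|.\tag{10}$$
A far pair has $\Pr(T_e=1)\le p_0+\mu_e\le2\eta$, and so $\mathbb Eg_e^2\le3\eta$. By the triangle inequality in $L^2$,
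$$\|A_e\|_2\le2^M\big(2\sqrt{3\eta}\big)^{M/2}\le e^{-M}.$$
The diagonal terms in the sum therefore total at most $d^2e^{-2M}$.

For $e\ne f$, let $\sigma_{ef}=|\operatorname{Cov}(g_e,g_f)|^{1/2}\le1$. Put $x=\mu_e+\sigma_{ef}$ and $y=\mu_f+\sigma_{ef}$, both at most 2. In one block,
$$|\mathbb Eg_eg_f|\le xy,\quad|\mathbb Eg_e(1-g_f)|\le2x,\quad|\mathbb E(1-g_e)g_f|\le2y,\quad|\mathbb E(1-g_e)(1-g_f)|\le4 .$$
Expand $A_eA_f$ into at most $4^M$ products. Each has expectation at most $(4xy)^{M/2}$ in absolute value. Since $xy\le\mu_e\mu_f+3\sigma_{ef}$,
$$|\mathbb EA_eA_f|\le(64xy)^{M/2}\le(12\mu_e)^{M/2}(12\mu_f)^{M/2}+(384\sigma_{ef})^{M/2}.$$
It remains to prove
$$\sum_{e\text{ far}}(12\mu_e)^{M/2}\le Cde^{-M},\qquad\sum_{e\ne f}(384\sigma_{ef})^{M/2}\le Cd^2e^{-2M}.\tag{11}$$

Pairs that are not facing contribute nothing to the first sum. The successive far members of a chain have $\mu$ at most $\eta,\ \eta(1-\kappa),\ \eta(1-\kappa)^2,\dots$. All chains together thus contribute at most $de^{-M}/\kappa$. Only pairs covered by (6) remain.

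Let $\omega=(\log d)/(n\tau)\le1/C_0$, so that $w^2\le C\omega\tau$. By (6) and Lemma 9(b), a remaining pair at distance $t$ has $12\mu_e\le C\omega(1-\kappa)^t$. By Lemma 9(c), $384\sigma_{ef}\le C\omega^{1/8}(1-\kappa)^{t/4}$ with $t=t(e,f)$. For large $C_0$, every remaining summand in (11) is therefore at most
$$e^{-2M}\,\omega^{M/32}\,(1-\kappa)^{tM/8}.\tag{12}$$

*Case 1: the minimum in (2) is $\log\Delta$.* Then $M\ge cC_0\log\Delta$, so $(1-\kappa)^{M/8}\le\Delta^{-7}$. A ball of radius $t\ge1$ has at most $\Delta^{2t}$ nodes, so there are at most $d\Delta^{2t}$ pairs at distance $t$.

There are at most $Cd^2\Delta^{6t}$ choices of $(e,f)$ with $t(e,f)=t<\infty$. To see this, join each of the four indices to a nearest one. The resulting graph has at most two components. After choosing one node in each, choose the others successively within balls of radius $t$. Terms with $t=\infty$ vanish. Summing (12) over $t$ proves (11).

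*Case 2: the minimum is $(\log d)/\log(1/\tau)$.* Then $\omega\le\tau\log(1/\tau)\le\sqrt\tau$ and $M\ge cC_0(\log d)/\log(1/\tau)$. Hence $\omega^{M/32}\le d^{-2}$. The two sums have at most $d^2$ and $d^4$ terms, and (11) follows again.

So (10) is at most $Cd^2e^{-2M}$. Combining this with (9) and $M\ge cn\tau^2$ proves Theorem 2. ∎

### B.4 Proof of Corollary 3

Since $\log(1/\tau)\ge\frac12\log(1/\iota)$, the condition $n\ge C\Psi$ implies (2). We always have $\Phi^\circ\le k$. By (1), an edge with $I(P_e)\ge\iota$ has $\delta_e\ge2\tau$. By (3), the oracle fails to count it with probability at most $Ce^{-cn\iota}$.

Thus the number of such failures and $|\widehat\Phi-\Phi^\circ|\mathbf 1_{\mathcal G}$ have total expectation at most $Cde^{-cn\iota}$. This is at most $\varepsilon^2d$ when the constant in $n\geq C\Psi$ is large enough. Apply Markov's inequality. ∎

## Appendix C. Proofs of Theorem 4 and Proposition 5

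The upper bound in Theorem 4 follows from Corollary 3.

For the lower bounds we use forests of uniform $\pm1$ variables. An edge of *correlation* $\theta$ has law $(1+\theta xy)/4$, and its mutual information lies between $\theta^2/2$ and $\theta^2$. Correlations multiply along paths. Put $\alpha=\sqrt{2\iota}\le1/4$. All our edge correlations lie in $[\alpha,1/2]$, so (A1) holds and all pairwise probabilities are at least $1/8$.

For $r>2$, partition $\mathcal X$ into two nonempty sets, and independently replace each sign by a uniform symbol from the corresponding set. This preserves mutual informations and gives (A2). It cannot make two models easier to distinguish.

### C.1 A Replacement Lemma

We build models from *units* of two types. A unit is either a single node or a copy of a fixed tree model, called a *skeleton*. The data of a unit are its $n$ samples. The reference law of these data is uniform on $\{\pm1\}^n$ for a single node, and is the $n$-sample law of the tree for a skeleton.

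A *cell* is a collection of $b$ units, joined into a forest by further edges. These edges are drawn from one of two priors, $\mathsf H_0$ or $\mathsf H_1$. The data of each unit still have the reference law as their marginal.

The full model consists of $N$ independently drawn cells and some unattached background units. The units of each type are then permuted uniformly at random. The model is drawn once and generates all $n$ samples. Let $\mathbb P_0,\mathbb P_1$ be the resulting laws of the data. Define
$$\Lambda_l=\mathbb E_{\mathsf H_0}\sum\theta_{ij}^{\,l}-\mathbb E_{\mathsf H_1}\sum\theta_{ij}^{\,l}.$$
Here the sums run over pairs of single-node units in one cell, and $\theta_{ij}$ is their correlation. Densities and $L^2$ norms below are relative to products of the reference laws.

**Lemma 10.** *Assume the following.*

1. *We have $b\le10d^{1/20}$. The background contains at least $d/3$ single nodes and, if skeletons are used, at least $d^{19/20}/7$ skeletons.*
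2. *Under either prior, any $j\ge3$ units of a cell have a joint density of $L^2$ norm at most $d^{j/20}$.*
3. *Skeletons are independent of one another. The joint densities of all (node, skeleton) pairs of units in a cell, viewed as functions of the same two arguments, have the same sum under both priors.*

*Then, for large $d$ and with an absolute implied constant,*
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\frac{3N}{d}\Big(\sum_{l=1}^n\binom nl\Lambda_l^2\Big)^{1/2}+O(d^{-1/8}).$$

*Proof.* Change the cells from $\mathsf H_0$ to $\mathsf H_1$ one at a time. At each step, the other cells can be generated independently and shuffled in afterwards. So the distance is at most $N$ times the distance for one cell shuffled into the background.

Let $f$ be the difference of the two densities of a cell. Write $f=\sum_Sf_S$ for its Hoeffding decomposition: $f_S$ depends only on the units in $S$, and has mean zero in each of them. The terms with $|S|\le1$ vanish. Let $\operatorname{Sym}$ denote the average over the type-preserving permutations $\pi$ of the cell and background units. The distance for one cell is $\frac12\|\operatorname{Sym}f\|_1\le\frac12\|\operatorname{Sym}f\|_2$.

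The functions $f_S$ and $f_S\circ\pi$ are orthogonal unless $\pi(S)=S$. With $R=d^{19/20}/7$, it follows that
$$\|\operatorname{Sym}f_S\|_2^2=\mathbb E_\pi\langle f_S,f_S\circ\pi\rangle\le\Pr(\pi(S)=S)\,\|f_S\|_2^2\le(|S|/R)^{|S|}\|f_S\|_2^2 .\tag{13}$$
If $S$ contains only single nodes, we may replace $R$ by $d/3$.

By assumption 3, the terms with $|S|=2$ that involve a skeleton sum to zero after symmetrization. Two single nodes with correlation $\theta$ have density
$$\prod_{m=1}^n(1+\theta x_my_m)=1+\sum_{l\ge1}\theta^le_l,$$
where $e_l$ is the $l$th elementary symmetric polynomial in $x_1y_1,\dots,x_ny_n$. The $e_l$ are orthogonal, with squared norms $\binom nl$. The remaining terms with $|S|=2$ therefore sum to $\operatorname{Sym}\sum_l\Lambda_le_l$. By (13), its norm is at most $(6/d)(\sum_l\binom nl\Lambda_l^2)^{1/2}$.

Finally, $f_S$ is an orthogonal projection of the difference of the two marginal densities on $S$. So $\|f_S\|_2\le2d^{|S|/20}$ when $|S|\ge3$. These terms contribute at most
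$$2\sum_{j\ge3}\binom bj\Big(\frac jR\Big)^{j/2}d^{j/20}\le2\sum_{j\ge3}\Big(\frac{eb\,d^{1/20}}{\sqrt R}\Big)^j=O(d^{-9/8}).$$
Multiply by $N\le d$. ∎

In each construction below, $k$ is constant under each prior, and its two values differ by more than $2\varepsilon d$. A successful estimator would force $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\ge1/3$. Nodes that are not otherwise assigned belong to the background.

### C.2 The Term $\log(1/\varepsilon)/\iota$

A cell has two nodes. They are independent under $\mathsf H_0$, and joined with correlation $\alpha$ under $\mathsf H_1$. Take $N=\lfloor2\varepsilon d\rfloor+1\le6\varepsilon d$.

Here $|\Lambda_l|=\alpha^l$, so the first term in Lemma 10 is at most $18\varepsilon e^{n\iota}$. If $n\le\log(1/\varepsilon)/(2\iota)$, this is at most $18\sqrt\varepsilon\le0.18$. Hence $n^*>\log(1/\varepsilon)/(2\iota)$.

### C.3 The Term $(\log d)/\sqrt\iota$

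A cell has six nodes.

* Under $\mathsf H_0$, it consists of a path with two edges of correlation $\sqrt\alpha$, and three isolated nodes.
* Under $\mathsf H_1$, it consists of three disjoint edges, with correlations $\sqrt\alpha,\sqrt\alpha,\alpha$.

The two lists of nonzero pairwise correlations are identical, so every $\Lambda_l$ is zero. The density of a whole cell has squared norm $\prod_e(1+\theta_e^2)^n\le e^{3n\alpha}$, and marginalization does not increase this norm. Assumption 2 thus holds when $n\le(\log d)/(20\alpha)$. Taking $N=\lfloor d/12\rfloor$ gives $n^*>(\log d)/(20\sqrt{2\iota})$.

### C.4 The Term $\Xi(\iota)/\iota$

Write $\Xi=\Xi(\iota)$. By C.2, we may assume that $\Xi$ exceeds a large absolute constant. Put
$$q=\lfloor e^{\Xi/20}\rfloor,\qquad h=\lceil\log(1/\alpha)\rceil,\qquad L=q^h,\qquad m=\lfloor(\log q)/6\rfloor\ge1 .$$
Then $3\le q+1\le\Delta$. Also $h\le\log(1/\iota)$, so $L\le d^{1/20}$.

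The skeleton is the complete $q$-ary tree of depth $h$, with all edge correlations equal to $1/2$. It has $L$ leaves and at most $2L$ nodes. Let $W_l=\sum_{u,v}\theta_{uv}^{\,l}$, summed over ordered pairs of leaves, including $u=v$. Then $W_l$ is nonincreasing in $l$, and $W_l\ge L^24^{-hl}$.

*Matching the moments.* Let $x_j=1+j/m$ for $1\le j\le m$. Let $y_l=L\alpha^{-l}/W_l$, which is increasing in $l$. Let $v_1,\dots,v_m$ solve the Vandermonde system
$$\sum_{j=1}^mv_jx_j^l=y_l,\qquad l=1,\dots,m.\tag{14}$$
If $\sum_{l=1}^m a_{jl}x^{l-1}$ is the $j$th Lagrange polynomial for $x_1,\dots,x_m$, then $v_jx_j=\sum_la_{jl}y_l$. Moreover,
$$\sum_l|a_{jl}|\le\frac{3^{m-1}m^{m-1}}{(j-1)!\,(m-j)!}\le(6e)^m .$$
Therefore $|v_j|\le(6e)^my_m$. Since $y_m\le(4e)^{hm}/q^h$, we get
$$2m|v_j|\le(356^m/q)^h\le1 .$$

*The cell.* A cell has two skeletons, $2L$ pendant nodes and $2L$ further nodes. Draw $j$ uniformly from $\{1,\dots,m\}$. Attach each pendant node to a skeleton leaf with correlation $\alpha\sqrt{x_j}$, in one of two arrangements. In the *spread* arrangement, each leaf of both skeletons receives one pendant node. In the *clumped* arrangement, each leaf of the first skeleton receives two.

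* Under $\mathsf H_0$, the arrangement is clumped with probability $\frac12+mv_j$, and the further nodes are isolated.
* Under $\mathsf H_1$, it is clumped with probability $\frac12$, and the further nodes form $L$ disjoint edges of correlation $\alpha$.

Take $N=\lfloor d/(24L)\rfloor$ cells and $\lfloor d/(6L)\rfloor$ background skeletons. At least $d/3$ nodes remain, and assumption 1 holds. The two values of $k$ differ by $NL\ge d/25$.

Assumption 3 holds because $j$ has the same law under both priors, and because in either arrangement each leaf position receives two pendant nodes in total.

For assumption 2, condition on $j$ and the arrangement, and add both skeletons to the given set $S$ of units. The joint density has one factor for each pendant edge or further edge in the enlarged set. There are at most $|S|$ such edges, so its squared norm is at most $(1+2\alpha^2)^{n|S|}$. Marginalization and mixing preserve this bound. Now suppose that
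$$n\le\frac{m}{4e\cdot67^2\,\alpha^2}.\tag{15}$$
Since $m\le\log d$, assumption 2 follows.

*The pair statistics.* The sum of $\theta^l$ over pairs of pendant nodes is $\alpha^{2l}x_j^l(2W_l-L)$ in the clumped arrangement, and $\alpha^{2l}x_j^l(W_l-L)$ in the spread one. Hence
$$\Lambda_l=\alpha^{2l}W_l\sum_jv_jx_j^l-L\alpha^l .$$
By (14), $\Lambda_l=0$ for $l\le m$. For $l>m$ we have $|v_j|\le(6e)^my_l$, which gives
$$|\Lambda_l|\le L\alpha^l\big(m(6e)^m2^l+1\big)\le L(67\alpha)^l .$$
By (15) and $\binom nl\le(en/l)^l$,
$$\sum_l\binom nl\Lambda_l^2\le L^2\sum_{l>m}4^{-l}\le L^2 .$$
Lemma 10 gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/8+O(d^{-1/8})$. Since $m\ge c\,\Xi$, we obtain $n^*\ge c\,\Xi/\iota$.

The largest of the three lower bounds is at least $c\Psi$. This proves Theorem 4. ∎

### C.5 Proof of Proposition 5

(a) Take a uniformly random perfect matching, with all edge correlations equal to $\alpha$. The posterior weight of a matching is the product over its edges of $Z_{ij}=\prod_{m=1}^n(1+\alpha x_{m,i}x_{m,j})$. We have $|\log(1+z)-z|\le z^2$ for $|z|\le1/2$. By Hoeffding's inequality, with probability at least $1-1/d$ every pair satisfies
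$$|\log Z_{ij}|\le2n\alpha^2+\alpha\sqrt{6n\log d}\le(\log d)/10,$$
provided that $c$ is small enough.

Exchanging nodes $j$ and $l$ is a bijection from the matchings that contain $\{i,j\}$ to those that contain $\{i,l\}$. It replaces at most two edges, and so changes the weight by a factor of at most $d^{2/5}$. Summing over $l\ne i$ shows that every pair has posterior probability at most $d^{2/5}/(d-1)$. Finally, $1/d+d^{2/5}/(d-1)\le d^{-1/2}$ for large $d$.

(b) Use $N=\lfloor d/20\rfloor$ cells of ten nodes, with all edge correlations equal to $\alpha$. Under $\mathsf H_0$, a cell consists of a star with three leaves and three disjoint edges. Under $\mathsf H_1$, it consists of three paths of two edges each and one isolated node.

Both cells have six pairs of correlation $\alpha$ and three of correlation $\alpha^2$, so every $\Lambda_l$ is zero. The density of a cell has squared norm at most $e^{6n\alpha^2}$. Lemma 10 therefore gives $\mathrm{TV}=O(d^{-1/8})$ when $n\le(\log d)/(40\iota)$. The numbers of isolated nodes differ by $N>d/25$. ∎

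## Appendix D. Proof of Theorem 6

*Upper bound.* Run CLCount with $\tau=\kappa\sqrt\varepsilon/20$ and $\varphi(Q)=I(Q)\mathbf 1\{\delta(Q)>\tau\}/\log r$. Output
$$\widehat H=\sum_iH(\widetilde P_i)-\widehat\Phi\log r .$$
Entropy and mutual information are Lipschitz on distributions whose entries are at least $\kappa/2$. For such a distribution, $\delta(Q)\le\tau$ implies $I(Q)\le4\tau^2/\kappa^2=\varepsilon/100$. Each type has expected $\ell_1$ error at most $C/\sqrt n$, and so leaves this set with probability at most $C/\sqrt n$. Under (2), Theorem 2 gives
$$\mathbb E\big[|\widehat H-H(P)|\mathbf 1_{\mathcal G}\big]\le d\big(\varepsilon/100+C/\sqrt n+Ce^{-cn\varepsilon}\big).$$
Let $n$ be a large multiple of the stated rate. Then (2) holds. Also $n$ is a large multiple of $\varepsilon^{-2}$, because $\log d\ge\varepsilon^{-3/2}$. The right side is then at most $\varepsilon d/10$, and Markov's inequality gives the claim.

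*Lower bound.* Use C.3 and C.4 with $\iota=200\varepsilon$, and note that $\Xi(\iota)\ge\Xi(\varepsilon)$. In both constructions the node marginals agree under the two priors.

In C.3 the entropies differ by at least $N\iota>2\varepsilon d$. This gives the term $(\log d)/\sqrt\varepsilon$. It also covers the case in which $\Xi(\iota)$ is below the absolute constant of C.4, because $1/\varepsilon\le(\log d)/\sqrt\varepsilon$.

In C.4 the prior means of the entropy differ by at least $NL\iota\ge8\varepsilon d$. Under either prior, the entropy is a constant minus a sum of $N$ independent terms in $[0,8L\iota]$. By Chebyshev's inequality, it lies within $NL\iota/4$ of its mean with probability $1-O(1/N)$. A successful estimator would therefore force $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\ge1/3-O(1/N)$. Under (15), this contradicts the bound in C.4 for large $d$. ∎
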